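\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\bigskip}
\newcommand{\claim}[1]{\medskip\par\noindent\textbf{Claim #1:}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\GHW}{\mathrm{GHW}}
\newcommand{\FHW}{\mathrm{FHW}}
\DeclareMathOperator{\adom}{adom}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\begin{document}
\begin{frontmatter}

\title{On the non-efficient PAC learnability of bounded hypertree width,\\
even with membership queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Membership queries make conjunctive queries (CQs) efficiently PAC learnable,
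but the learned query comes with no guarantee that it can be evaluated
efficiently. We ask whether a target of hypertree width $k$ can be learned by a
hypothesis of width $k$. With the schema as part of the input, we show that
(i)~for every $k\geq 2$ this is impossible in polynomial time unless
$\text{RP}=\text{NP}$, and the same holds for generalized and fractional
hypertree width; (ii)~it is possible for $k=1$, that is, for $\alpha$-acyclic
CQs; (iii)~it is possible for every $k$ if the hypothesis may be returned in a
compressed form.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Hypertree width~\cite{GLS} and its generalized and fractional
variants~\cite{GLS,GroheMarx} are the standard measures of how far a
conjunctive query (CQ) is from being acyclic. We write
$\HW_k\subseteq\GHW_k\subseteq\FHW_k$ for the classes of unary CQs for which
these three measures are at most $k$. For each fixed $k$, all three classes are
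polynomial-time evaluable, with no restriction on the arity of the relations.
For $k=1$, all three consist of the $\alpha$-acyclic queries.

This note concerns the learnability of these classes. Ten Cate, Funk, Jung and
Lutz~\cite{CFJL} showed that none of them is efficiently learnable from random
examples alone in the \emph{Probably Approximately Correct} (PAC) model, unless
$\text{RP}=\text{NP}$. They also showed that the class of \emph{all} CQs is
efficiently PAC learnable with membership queries, even if the schema is part
of the input. Their learner, however, makes no promise about the width of its
output, and, as they point out, learnability does not pass to subclasses. Since
one learns a query in order to run it, we ask:
\begin{quote}
\emph{If the target has hypertree width $k$, can a learner with membership
queries return a hypothesis of hypertree width $k$?}
\end{quote}
There are reasons to expect so. A query of hypertree width $k$ can be
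recognized, decomposed and evaluated in polynomial time, and the learner
of~\cite{CFJL} already supplies an accurate CQ that is no larger than the
target. Nevertheless, the answer is negative.

\begin{theorem}\label{thm:main} (assuming $\text{RP}\neq\text{NP}$)
Let $k\geq 2$ be an integer and let $\HW_k\subseteq C\subseteq\FHW_k$. With the
schema as part of the input, $C$ is not efficiently PAC learnable with
membership queries. This holds even for distributions that are uniform on two
examples over a single instance.
\end{theorem}

The difficulty for the learner does not lie in finding out what the target is.
In our reduction, the positive example essentially \emph{is} the target, up to
equivalence, so the membership oracle has nothing to reveal. What is hard is to
write down a query of width $k$ that separates the two examples. We prove an
exponential gap (Lemmas~\ref{lem:yes} and~\ref{lem:no}): it is NP-hard to tell
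whether the query given by the positive example has a polynomial-size
equivalent in $\HW_k$, or whether every separating query in $\FHW_k$ is
exponentially large.

The bound $k\geq 2$ is sharp.

\begin{theorem}\label{thm:acyclic}
For each fixed $r\geq 0$, the $r$-ary $\alpha$-acyclic CQs are efficiently PAC
learnable with membership queries, with the schema as part of the input.
\end{theorem}

For $\alpha$-acyclicity, this confirms an expectation stated
in~\cite[Remark~6.4]{CFJL}, and it does so for relations of unbounded arity.
Thus, in the chain that starts with $\HW_1\subseteq\HW_2\subseteq\cdots$ and
ends with the class of all unary CQs, exactly the first and the last class are
efficiently PAC learnable with membership queries. We also show that the
obstacle in between is one of representation: it disappears if repeated
subqueries need not be written out (Proposition~\ref{prop:relaxed}).

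\subsection{Related work}

The learner of~\cite{CFJL} builds on the exact learning algorithm
of~\cite{CDK}. Learners that stay within a restricted class of CQs are known
for c-acyclic CQs over a fixed schema, where membership queries alone
suffice~\cite{CD}, and for chordal symmetry-free CQs over unary and binary
relations~\cite{FJL}. The latter algorithm alternates between minimizing a
positive example and doubling its cycles, and our proof of
Theorem~\ref{thm:acyclic} follows this scheme. To handle wide relations, we
combine it with the fact that cyclic hypergraphs carry relations that are
pairwise but not globally consistent~\cite{BFMY}.

Fitting problems for CQs of bounded width are studied in~\cite{BR,BBDK}. In
particular, it is shown in~\cite{BBDK} that separability by queries of bounded
generalized hypertree width can be tractable while the separating queries are
exponentially large. This does not preclude PAC learning, where the learner is
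allowed time polynomial in the size of the target.

Deciding whether the generalized hypertree width is at most $k$ is NP-hard for
$k=3$~\cite{GMS} and for $k=2$, and the latter result extends to fractional
hypertree width~\cite{FGP}. Our query is modeled on the hypergraph of Fischl,
Gottlob and Pichler~\cite{FGP}, from which we take three ideas: a set of
variables that only matching atoms can cover, prefixes and suffixes of
variables that enforce a long path, and the encoding of a choice by a variable
missing from an atom. Those results concern decompositions of one given query.
A PAC learner is free to return an inequivalent query that is polynomially
larger than all the examples. The main new ingredient here is a single
polynomial-size negative example that defeats all such queries at once.

Outside database theory, NP-hardness of proper PAC learning with membership
queries is known for DNF formulas~\cite{Feldman} and decision
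trees~\cite{KST}. We are not aware of an earlier result of this kind for a
class of CQs defined by a width measure.

\section{Preliminaries}

\subsection{Conjunctive Queries and Their Widths}

We use schemas, instances, CQs and examples $(I,\mathbf{a})$ as
in~\cite{CFJL}. The size $|\mathbf{S}|$ of a schema is the number of its
symbols plus the sum of their arities. CQs are unary unless stated otherwise.
We identify a CQ with the example formed by its atoms and its free variables,
and write $\to$ for the existence of a homomorphism that preserves the
distinguished elements. Thus an example $e$ is positive for $q$ iff $q\to e$.

A \emph{tree decomposition} of $q$ is a rooted tree with a set $B_w$ of
variables, called a \emph{bag}, at every node $w$, such that the variables of
each atom lie in a common bag and the nodes whose bags contain a given variable
form a subtree. We have
\begin{itemize}
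\item $q\in\GHW_k$ if there is a tree decomposition in which every node $w$ has
a \emph{guard} $\lambda_w$, that is, a set of at most $k$ atoms with
$B_w\subseteq\var(\lambda_w)$;
\item $q\in\HW_k$ if, in addition, every variable of $\lambda_w$ that occurs in
a bag below $w$ belongs to $B_w$, as is the case when $B_w=\var(\lambda_w)$;
\item $q\in\FHW_k$ if there is a tree decomposition in which every node $w$ has
a non-negative weighting of the atoms, of total weight at most $k$, such that
for each $y\in B_w$ the atoms containing $y$ have total weight at least~$1$.
\end{itemize}
For $\GHW_k$ and $\FHW_k$, contracting edges with nested bags shows that we
need no more nodes than $q$ has variables. For fixed $k$, membership in $\HW_k$
is decidable in polynomial time~\cite{GLS}, and queries from $\FHW_k$ can be
evaluated in polynomial time without being given a
decomposition~\cite{GroheMarx,Marx}.

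A CQ or instance is \emph{$\alpha$-acyclic} if it has a \emph{join tree}, that
is, a tree on its atoms in which the atoms containing a given variable form a
subtree. This can be tested in polynomial time. It holds iff the Gaifman graph
is chordal and each of its cliques is contained in an atom~\cite{BFMY}.

\subsection{Computational Learning Theory}

The following is~\cite[Definition~2.5]{CFJL}, with a membership oracle and with
the schema as part of the input, as in~\cite[Remark~6.3]{CFJL}.

\begin{definition}\label{def:pac}
A class $C$ of CQs is \emph{efficiently PAC learnable with membership queries}
if there are a randomized algorithm $A$ and a polynomial $f$ such that the
following holds for every schema $\mathbf{S}$ and target $q^*\in C$ over
$\mathbf{S}$.
\begin{itemize}
\item Given $\mathbf{S}$, a list $E$ of examples labeled by $q^*$, and an
oracle that labels any example by $q^*$, the algorithm returns a CQ from $C$ in
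time polynomial in $|\mathbf{S}|$, $|q^*|$ and the total size of $E$.
\item If $E$ consists of at least $f(1/\delta,1/\epsilon,|q^*|,s,|\mathbf{S}|)$
independent draws from a distribution $D$ on examples of size at most $s$, then
with probability at least $1-\delta$ the returned CQ disagrees with $q^*$ on a
set of $D$-measure at most $\epsilon$.
\end{itemize}
\end{definition}

A positive example for $q^*$ is \emph{critical} if no fact can be deleted from
it without making it negative. Every homomorphism from $q^*$ to a critical
example is onto its facts, so such an example has no more facts and no more
values than $q^*$ has atoms and variables. We use the following.

\begin{proposition}[{\cite[proof of Theorem~6.1 and Remark~6.3]{CFJL}}]
\label{prop:critical}
With a membership oracle for a CQ $q^*$, one can compute in polynomial time
\begin{enumerate}
\item from a positive example, a critical one that is contained in it;
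\item from a list $E$ labeled by $q^*$, a critical positive example that maps
homomorphically to all positive examples in $E$.
\end{enumerate}
Every example as in item~2, read as a CQ, fits $E$ and has size at most $|q^*|$.
\end{proposition}

(If $E$ has no positive example, start from the one-element instance with all
possible facts.) By Occam's razor~\cite{BEHW}, an algorithm that always returns
a fitting CQ of size at most $|q^*|$ satisfies the second condition of
Definition~\ref{def:pac}.

\section{Unravelings of CQs}

The next construction is the query that corresponds to a bounded number of
rounds of the cover game of Chen and Dalmau~\cite{ChenDalmau}.

Let $q(x)$ be a CQ and let $\lambda_0$ consist of one atom containing $x$.
Consider the tree of all sequences $\lambda_0\lambda_1\cdots\lambda_i$ with
$i\leq d$, where each $\lambda_j$ is a set of at most $k$ atoms of $q$. The bag
of such a node contains one copy of each variable in $\var(\lambda_i)$. This
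copy is inherited from the parent if the variable is also in
$\var(\lambda_{i-1})$, and is fresh otherwise. In this bag we place a copy of
every atom of $q$ whose variables all lie in $\var(\lambda_i)$. The resulting
CQ, whose free variable is the copy of $x$ at the root, is the
\emph{unraveling} $q^{k,d}$. A \emph{part} of it is obtained by keeping only a
subtree that contains the root.

\begin{lemma}\label{lem:unravel}
Fix $k\geq 1$.
\begin{enumerate}
\item Every part of $q^{k,d}$, including $q^{k,d}$ itself, belongs to $\HW_k$
and maps homomorphically to $q$.
\item Whether $q^{k,d}\to(I,a)$ can be decided in time polynomial in $|q|$, $d$
and $|I|$.
\item Suppose that $q'\to q$, and that $q'$ has a tree decomposition with
guards of size at most $k$, with $t$ nodes, of depth less than $d$, and with
the free variable in the root bag. Then $q'$ maps homomorphically to a part of
$q^{k,d}$ with at most $t+1$ nodes.
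\end{enumerate}
\end{lemma}

\begin{proof}
1. Each bag is exactly the set of variables of at most $k$ atoms. The
homomorphism sends every copy to its original.

2. Up to renaming, the subtree below $\lambda_0\cdots\lambda_i$ depends only on
$(\lambda_i,i)$. There are polynomially many such pairs, and at most $|I|^k$
assignments satisfy $\lambda_i$ in $I$. For $i=d,\ldots,0$ in turn, we compute
which of these assignments extend to the subtree.

3. Let $h\colon q'\to q$. Associate with a node $w$ of the decomposition the
sequence that consists of $\lambda_0$ followed by the $h$-images of the guards
on the path from the root to $w$. Send $z\in B_w$ to the copy of $h(z)$ in the
bag of that sequence. The choice of $w$ does not matter, because the nodes
containing $z$ form a subtree along which the copy is inherited. This map
preserves the atoms and the free variable.
\end{proof}

\section{Non-Efficient PAC Learnability for Width at Least Two}

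Fix $k\geq 2$. We reduce from the NP-complete \emph{set splitting}
problem~\cite{GJ}. An input $\Gamma$ consists of a finite set $G$ and non-empty
subsets $G_1,\ldots,G_m$, with $m\geq 1$. It is \emph{splittable} if there is
an $X\subseteq G$ such that every $G_i$ meets both $X$ and $G\setminus X$.

\subsection{A reduction from set splitting}

We assume that $G$ contains no integers, and put
\[
n=|G|+m,\quad P=G\cup\{2,\ldots,2m+1\},\quad L=2m+3,\quad T=12n|P|,\quad H=TL.
\]
The integers $0,\ldots,H$ are called \emph{positions} and $1,\ldots,k$ are
called \emph{slots}. For $0\leq t<T$, \emph{block} $t$ is the real interval
$[tL,tL+L]$. The twelve intervals $[iH/12,(i+1)H/12]$ are the \emph{zones}.
Each zone consists of $n|P|$ blocks.

\paragraph{The variables}
Besides its free variable $x$, the query $q_\Gamma$ has three kinds of
variables.
\begin{itemize}
\item \emph{Track variables} $u_{t,p}$ and $v_{t,p}$, for each block $t$ and
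$p\in P$. Each has a \emph{range}:
\[
\begin{array}{l|ll}
 & \text{range of }u_{t,p} & \text{range of }v_{t,p}\\\hline
p\in G & [tL,\;tL+L-1] & [tL+1,\;tL+L]\\
p\in\{2,\ldots,2m+1\} & [tL,\;tL+p] & [tL+p,\;tL+L]
\end{array}
\]
We write $U_t=\{u_{t,p}\mid p\in P\}$ and $V_t=\{v_{t,p}\mid p\in P\}$.
\item \emph{Lock variables} $s_{j,j',b}$, for all slots $j,j'$ (possibly equal)
and integers $0\leq b\leq\log_2H$. They form a set $S$ of size $O(\log n)$.
Every position $\tau$ partitions $S$ into $S_{\tau,1},\ldots,S_{\tau,k}$: the
variable $s_{j,j',b}$ belongs to $S_{\tau,j}$ if bit $b$ of $\tau$ is $1$, and
to $S_{\tau,j'}$ otherwise.
\item \emph{Grid variables}. For each $\tau\in\{0,H\}$ there is a grid of
variables with $k$ rows and $2k+1$ columns.
\end{itemize}

\paragraph{The atoms}
Every atom has its own relation symbol and repeats no variable, so we specify
it by its set of variables. For a position $\tau$ and a slot $j$, let
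$A_{\tau,j}$ consist of
\begin{itemize}
\item the lock variables in $S_{\tau,j}$;
\item if $j=1$, all $u_{t,p}$ whose range contains $\tau$, and if $j=2$, all
$v_{t,p}$ whose range contains $\tau$;
\item if $\tau\in\{0,H\}$, row $j$ of the grid for $\tau$;
\item if $(\tau,j)=(0,1)$, the variable $x$.
\end{itemize}
As a rule, $A_{\tau,j}$ is the only \emph{main atom} at position $\tau$ in slot
$j$. There are two exceptions for each block $t$ and each $1\leq i\leq m$
(cf.~Figure~\ref{fig:block}):
\begin{itemize}
\item at $\tau=tL+1+i$, the main atoms in slot $1$ are instead
$A_{\tau,1}\setminus\{u_{t,z}\}$ for $z\in G_i$;
\item at $\tau=tL+m+1+i$, the main atoms in slot $2$ are instead
$A_{\tau,2}\setminus\{v_{t,z}\}$ for $z\in G_i$.
\end{itemize}
The main atoms at positions $0$ and $H$ are also called \emph{row atoms}. In
addition, $q_\Gamma$ has a \emph{column atom} for every column of either grid,
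and \emph{link atoms} $\{u_{t,p},v_{t,p}\}$ and $\{v_{t,p},u_{t+1,p'}\}$ for all
$p,p'\in P$ and all $t$ for which these variables exist.

The query $q_\Gamma$ is connected. The track variables of any main atom lie
within a single $U_t$ or a single $V_t$. Those of $A_{tL,1}$ are exactly $U_t$,
and those of $A_{tL+L,2}$ are exactly $V_t$.

\begin{figure}
\centering
\begin{tabular}{l|cccccc}
$\tau-tL$ & $0$ & $1$ & $1+i$ & $m+1+i$ & $L-1$ & $L$\\\hline
$u_{t,z}$ (slot 1) & all & all & one $z\in G_i$ omitted & all & all & none\\
$v_{t,z}$ (slot 2) & none & all & all & one $z\in G_i$ omitted & all & all
\end{tabular}
\caption{The variables $u_{t,z}$ and $v_{t,z}$ ($z\in G$) that occur in a main
atom at position $\tau$}
\label{fig:block}
\end{figure}

\paragraph{The examples}
We give every variable a domain and every atom a constraint. The domain of $x$
is $\{0\}$, and that of the lock and grid variables is $\mathbb{Z}_3$. A track
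variable is either \emph{blank} or takes as its value a non-empty proper subset
$Y$ of $\mathbb{Z}_3$. For each such $Y$, fix elements $\inn(Y)\in Y$ and
$\out(Y)\in\mathbb{Z}_3\setminus Y$. The constraints are as follows.
\begin{itemize}
\item[(C1)] A main atom has at most one non-blank track variable. For each
block $t$, the atoms $A_{tL,1}$ and $A_{tL+L,2}$ have exactly one.
\item[(C2)] In a link atom $\{u_{t,p},v_{t,p}\}$, either both variables are
blank, or neither is and $u_{t,p}\supseteq v_{t,p}$. In a link atom
$\{v_{t,p},u_{t+1,p'}\}$, either some variable is blank or
$v_{t,p}\supseteq u_{t+1,p'}$.
\item[(C3)] The variables of a column atom sum to $0$.
\item[(C4)] The lock and grid variables of a row atom sum to $0$, except that
they sum to $\out(Y)$ in $A_{0,1}$ and to $\inn(Y)$ in $A_{H,2}$, where $Y$ is
the value of the non-blank track variable of that atom.
\end{itemize}
The instance $N_\Gamma$ has the fact
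$R((y_1,\sigma(y_1)),\ldots,(y_s,\sigma(y_s)))$ for every atom
$R(y_1,\ldots,y_s)$ of $q_\Gamma$ and every assignment $\sigma$ that satisfies
the constraints of this atom. Let $I_\Gamma$ be the disjoint union of
$N_\Gamma$ and the canonical instance of $q_\Gamma$. The set $E_\Gamma$
consists of the positive example $e^+=(I_\Gamma,x)$ and the negative example
$e^-=(I_\Gamma,(x,0))$.

\begin{lemma}\label{lem:fits}
The query $q_\Gamma$ fits $E_\Gamma$, and both can be computed from $\Gamma$ in
polynomial time.
\end{lemma}

\begin{proof}
By (C1), each main atom contributes at most $(6|P|+1)\cdot 3^{|S|+2k+1}$ facts,
which is polynomial in $n$. Each other atom contributes a constant number.

Clearly $q_\Gamma\to e^+$. Since $q_\Gamma$ is connected, a homomorphism to
$e^-$ would give an assignment that satisfies all constraints. By (C1) and
(C2), its non-blank track values form a decreasing chain from a set $Y$ in
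$U_0$ to a set $Y'\subseteq Y$ in $V_{T-1}$. Let $c$ be the sum of all lock
variables. Adding the equations (C4) at position $0$ and using (C3), we get
$c=\out(Y)\notin Y$. At position $H$ we get $c=\inn(Y')\in Y'$, a
contradiction.
\end{proof}

\subsection{Splittable inputs}

\begin{lemma}\label{lem:yes}
If $\Gamma$ is splittable, then $q_\Gamma$ is equivalent to $q_\Gamma^{k,H+1}$
and to a query $q^*\in\HW_k$ of size polynomial in $n$.
\end{lemma}

\begin{proof}
Let $X$ split $\Gamma$. For $z\in X$, shorten the range of $u_{t,z}$ to
$[tL,tL+1]$. For $z\in G\setminus X$, shorten the range of $v_{t,z}$ to
$[tL+L-1,tL+L]$. Let $B_\tau$ consist of $S$ and the track variables whose
range, after this shortening, contains $\tau$. Add the two grids to $B_0$ and
$B_H$, respectively, and add $x$ to $B_0$.

The path $B_0,\ldots,B_H$ is a tree decomposition of $q_\Gamma$. Indeed,
$B_{tL}$ contains $S$, $V_{t-1}$ and $U_t$ (where defined), and $B_0$ and $B_H$
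contain the grids. This accounts for all atoms other than the links
$\{u_{t,p},v_{t,p}\}$. Such a link lies in $B_{tL+1}$ if $p\in X$, in
$B_{tL+L-1}$ if $p\in G\setminus X$, and in $B_{tL+p}$ otherwise.

As a guard for $B_\tau$ we take one main atom at position $\tau$ from each
slot. Where slot~$1$ offers a choice of $z\in G_i$ we take $z\in X$, and where
slot~$2$ does we take $z\notin X$. The omitted variable is then not in
$B_\tau$.

By Lemma~\ref{lem:unravel}, some part $q^*$ of $q_\Gamma^{k,H+1}$ with at most
$H+2$ nodes satisfies $q_\Gamma\to q^*\to q_\Gamma^{k,H+1}\to q_\Gamma$.
\end{proof}

\subsection{Unsplittable inputs}

The idea of the next proof is as follows. To expose the contradiction in
Lemma~\ref{lem:fits}, a decomposition has to carry both the sum $c$ and the
chain of sets from position $0$ to position $H$. Carrying $c$ uses up all the
width, so the only track variables available are those in the main atoms. If
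$\Gamma$ is not splittable, then every passage through a block loses one of the
$|P|$ pairs $u_{t,p},v_{t,p}$ through which the chain may run. A small query
has few passages, and a randomly routed chain escapes all of them.

\begin{lemma}\label{lem:no}
If $\Gamma$ is not splittable, then every $q\in\FHW_k$ that fits $E_\Gamma$ has
more than $2^{n/2}$ variables.
\end{lemma}

\begin{proof}
Let $q\in\FHW_k$ have at most $2^{n/2}$ variables, and let $h\colon q\to e^+$.
We show that $q\to e^-$. Components of $q$ that do not contain the free
variable can be mapped by $h$. We may thus assume that $q$ is connected, so
that $h\colon q\to q_\Gamma$.

Take a decomposition witnessing $q\in\FHW_k$ with at most $2^{n/2}$ nodes. At
each node, move the weight of every atom to its $h$-image. This gives a
weighting of the atoms of $q_\Gamma$. If the least weight of a column atom of
one of the grids is $\eta$, subtract $\eta$ from its $2k+1$ column atoms and
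add $\eta$ to its $k$ row atoms. The total weight does not grow, and no
variable loses weight. Hence we may assume that, at every node, each grid has a
column atom of weight $0$. Finally, add a new root with an empty bag and all
weights $0$.

Let $K_w$ be the set of variables of $q_\Gamma$ that receive weight at least
$1$ at the node $w$. Then $h(B_w)\subseteq K_w$. An atom is \emph{covered} at
$w$ if its variables lie in $K_w$, and a variable is \emph{held} on a tree edge
$ww'$ if it lies in $K_w\cap K_{w'}$. We will construct, for every node $w$, an
assignment $\sigma_w$ to all variables of $q_\Gamma$ such that
\begin{itemize}
\item[(a)] $\sigma_w$ satisfies the constraints of all atoms covered at $w$;
\item[(b)] the assignments at the ends of an edge agree on the variables held
on it.
\end{itemize}
This suffices. By (b), the map that sends $z\in B_w$ to $(h(z),\sigma_w(h(z)))$
is well defined, and by (a) it is a homomorphism from $q$ to $e^-$.

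Call a node $w$ \emph{tight} if $S\subseteq K_w$.

\claim{1} At a tight node $w$, the main atoms of each slot have total weight
$1$, and all other atoms have weight $0$. The weighted mean of the positions of
the atoms in a slot is the same number $\mu(w)$ for all slots.

\smallskip
The variable $s_{j,j,0}$ occurs only in the main atoms of slot $j$. So each of
the $k$ slots has weight at least $1$, which gives the first statement. Let
$\pi_{j,b}$ be the weight of the atoms in slot $j$ whose position has bit $b$
equal to $1$. For $j\neq j'$, the variable $s_{j,j',b}$ receives weight
$\pi_{j,b}+1-\pi_{j',b}$, so $\pi_{j,b}\geq\pi_{j',b}$. By symmetry, equality
holds. Hence the mean $\sum_b2^b\pi_{j,b}$ does not depend on $j$. This proves
Claim~1.

\medskip
It follows that if $w$ is tight and $u_{t,p}\in K_w$, then $u_{t,p}$ occurs in
\emph{every} atom of positive weight in slot $1$. In particular, $\mu(w)$ lies
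in its range. The same goes for $v_{t,p}$ and slot $2$.

A \emph{route} is a choice of $p_t\in P$ for every block $t$. It determines the
sequence
\[
(y_1,\ldots,y_{2T})=(u_{0,p_0},v_{0,p_0},\ldots,u_{T-1,p_{T-1}},v_{T-1,p_{T-1}}).
\]
A path in the tree \emph{releases} a sequence of variables if we can choose,
for each member of the sequence, an edge of the path on which it is not held,
so that the chosen edges appear along the path in the order of the sequence.
The same edge may be chosen repeatedly. The path is \emph{open} for a route if
it releases both $y_1,\ldots,y_{2T}$ and $y_{2T},\ldots,y_1$. Being open does
not depend on the direction of the path, and a path with an open subpath is
open. A path of tight nodes \emph{crosses} an interval $[a,b]$ if
$\mu\leq a$ at one of its ends and $\mu\geq b$ at the other.

\claim{2} If a path of tight nodes crosses block $t$, then there is a $p\in P$
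such that the path is open for every route with $p_t=p$.

\smallskip
Passing to a subpath, we may write the path as $w_0,\ldots,w_M$, where
$\mu(w_0)\leq tL$, $\mu(w_M)\geq tL+L$, and all other values of $\mu$ lie
strictly between these bounds. By edge $i$ we mean $w_{i-1}w_i$. In view of the
ranges, no track variable of another block is held on any edge, no $v_{t,p}$ is
held on edge $1$, and no $u_{t,p}$ is held on edge $M$. So the path releases
$y_{2T},\ldots,y_1$ for every route. It remains to find a $p$ such that it
releases the sequence $u_{t,p},v_{t,p}$.

Suppose there is none. For $p\in P$, let edge $a(p)+1$ be the first on which
$u_{t,p}$ is not held. Then $v_{t,p}$ is held on this edge and on all later
ones. In particular $a(p)\geq 1$, and
\begin{equation}\label{eq:handover}
u_{t,p}\in K_{w_i}\text{ for all }i\leq a(p),\qquad
v_{t,p}\in K_{w_i}\text{ for all }i\geq a(p).
\end{equation}
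Let $p\in\{2,\ldots,2m+1\}$. At $w_{a(p)}$, the atoms of positive weight in
slot $1$ have positions at most $tL+p$, and those in slot $2$ have positions at
least $tL+p$. As the two means agree, all these atoms are at position exactly
$tL+p$. Moreover, $\mu(w_i)\leq tL+p$ for all $i\leq a(p)$. Hence
$a(2)<a(3)<\cdots<a(2m+1)$.

Let $X=\{z\in G\mid a(z)\leq a(m+1)\}$ and consider a set $G_i$. At
$w_{a(1+i)}$, an atom of positive weight in slot $1$ omits $u_{t,z}$ for some
$z\in G_i$. By~\eqref{eq:handover}, $a(z)<a(1+i)\leq a(m+1)$, so $z\in X$. At
$w_{a(m+1+i)}$, an atom of positive weight in slot $2$ omits $v_{t,z'}$ for
some $z'\in G_i$. By~\eqref{eq:handover}, $a(z')>a(m+1+i)>a(m+1)$, so
$z'\notin X$. Thus $X$ splits $\Gamma$, contrary to our assumption. This proves
Claim~2.

\medskip
Choose a route uniformly at random. A path that crosses a zone crosses $n|P|$
blocks. By Claim~2, it fails to be open with probability at most
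$(1-1/|P|)^{n|P|}\leq \exp(-n)$. The tree has at most $2^n$ paths of tight
nodes. We can therefore fix a route for which
\begin{equation}\label{eq:open}
\text{every path of tight nodes that crosses a zone is open.}
\end{equation}

All track variables outside this route will be blank at every node. For the
others, arrange the six possible values in the cyclic order
\[\{0\},\ \{0,1\},\ \{1\},\ \{1,2\},\ \{2\},\ \{2,0\}.\]
If $Y'$ follows $Y$, then a \emph{sweep} turns the constant assignment $Y$ into
the constant assignment $Y'$ by changing one variable at a time. It proceeds in
the order $y_1,\ldots,y_{2T}$ if $Y\subset Y'$, and in the reverse order if
$Y\supset Y'$. The six sweeps form a cycle of assignments, which we call
\emph{states}. In every state $y_1\supseteq\cdots\supseteq y_{2T}$, so (C1) and
(C2) hold for all atoms.

A tight node is a \emph{left} node if $\mu\leq H/2$, and a \emph{right} node
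otherwise. Suppose that it has been given a state, and values for the lock
variables with sum $c$. It is \emph{content} if it is a left node and
$c=\out(y_1)$, or a right node and $c=\inn(y_{2T})$. Whatever $c$ is, the
constant state $\mathbb{Z}_3\setminus\{c\}$ makes a left node content, and the
constant state $\{c\}$ makes a right node content.

\claim{3} States and values of the lock variables can be assigned to all nodes,
in accordance with (b), so that every tight node with $\mu\in\{0,H\}$ is
content.

\smallskip
Start arbitrarily at the root, which is not tight. Every other node $w$ first
copies the values of its parent $w'$. If $w$ is not tight, nothing more is
done. If $w$ is tight and $w'$ is not, we make $w$ content by changing one lock
variable outside $K_{w'}$. If both are tight, we leave the lock variables alone
and advance along the cycle of states until $w$ is content or the next step
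would change a variable held on $w'w$. Condition (b) is clearly respected.

Suppose that a tight node $w$ with $\mu(w)=H$ is not content; the case
$\mu(w)=0$ is symmetric. Let $w_1,\ldots,w_M=w$ be the longest downward path
ending in $w$ that consists of right nodes that are not content. The parent
$w_0$ of $w_1$ is tight, as otherwise $w_1$ would be content. If $w_0$ were a
right node, it would be content by maximality, and then so would $w_1$. Hence
$\mu(w_0)\leq H/2$. Along $w_0,\ldots,w_M$ the sum $c$ is constant, and on each
edge the advance stops only because of a held variable.

Let $i_0=1$ and, for $1\leq j\leq 6$, let $i_j$ be the least index with
$\mu(w_{i_j})\geq H/2+jH/12$. The subpath $Q_j$ from $w_{i_{j-1}-1}$ to
$w_{i_j}$ crosses a zone, and is open by~\eqref{eq:open}. The last edge of
$Q_j$ is the first edge of $Q_{j+1}$. Number the sweeps so that sweep $1$
contains the next step from the state of $w_0$. By induction on $j$, sweep $j$
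is completed no later than on the last edge of $Q_j$. Indeed, the earlier
sweeps are completed no later than on the first edge of $Q_j$, and $Q_j$
releases the variables in the order of sweep $j$, so each step of that sweep is
made no later than on the edge chosen for its variable.

Thus six sweeps are completed, and the advance passes through the constant
state $\{c\}$. At that point it would have stopped, leaving one of
$w_1,\ldots,w_M$ content. This contradiction proves Claim~3.

\claim{4} Values of the grid variables can be assigned to all nodes, in
accordance with (b), so that (C3) holds everywhere and (C4) holds for all
covered row atoms.

\smallskip
We treat the grid for each $\tau\in\{0,H\}$ separately, and identify a row with
its row atom. A row is \emph{light} at $w$ if at most $k$ of its $2k+1$ entries
are in $K_w$. A light row is not covered. We need two observations.
\begin{itemize}
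\item[(i)] If a row is not covered at $w$, then its entry in a column of weight
$0$ is not in $K_w$. This is because the row has weight less than $1$.
\item[(ii)] If no row is light at $w$, then all $k$ rows have weight $1$; hence
they are covered, $w$ is tight, and $\mu(w)=\tau$. To see this, suppose that
the least weight of a row is $1-\eta$ with $\eta>0$. Since this row is not
light, at least $k+1$ columns have weight at least $\eta$. The total weight is
then at least $k(1-\eta)+(k+1)\eta>k$, which is impossible.
\end{itemize}
The \emph{defect} of a row is the sum required by (C4) minus the actual sum. We
can move the defect of one row to another, while preserving (C3), by changing
their two entries in one column by opposite amounts. Under (C3), the defects
add up to $\out(y_1)-c$ if $\tau=0$, and to $\inn(y_{2T})-c$ if $\tau=H$.

At the root, set all entries to $0$. A node $w$ with parent $w'$ starts with
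the grid of $w'$ and its own values from Claim~3. Rows covered at both nodes
have defect $0$, since all their variables are held. If all rows are covered at
$w'$, we are done. Otherwise, by (ii), some row $j_0$ is light at $w'$. Using a
column of weight $0$ at $w'$, move the defects of all other rows that are not
covered at $w'$ to $j_0$. By (i), this changes no held variable. Now $j_0$ is
the only row covered at $w$ that can have a non-zero defect.

If $j_0$ is light at $w$, we are done. If another row $j_1$ is light at $w$,
then in one of the $2k+1$ columns the entry of $j_0$ is not in $K_{w'}$ and the
entry of $j_1$ is not in $K_w$. We use this column to move the defect to $j_1$.
If no row is light at $w$, then all rows are covered at $w$, and $w$ is content
by (ii) and Claim~3. The defects then add up to $0$, so the defect of $j_0$ is
$0$ as well. This proves Claim~4.

\medskip
Together with $\sigma_w(x)=0$, Claims~3 and~4 give assignments that satisfy (a)
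and (b).
\end{proof}

\subsection{From the gap to learning}

The last step follows Pitt and Valiant~\cite{PV}, except that we must also play
the part of the membership oracle.

\medskip
\begin{proof} (of Theorem~\ref{thm:main})
Let $(A,f)$ be as in Definition~\ref{def:pac} for $C$. We give an RP algorithm
for set splitting. Given $\Gamma$, let $\hat q=q_\Gamma^{k,H+1}$. This query is
too large to write down, but by Lemma~\ref{lem:unravel} it belongs to
$\HW_k\subseteq C$ and we can evaluate it in polynomial time. If $\hat q$ does
not fit $E_\Gamma$, we reject.

Otherwise, let $D$ be the uniform distribution on $E_\Gamma$. We draw the
number of examples that $f$ prescribes for $\delta=\epsilon=1/3$ and for
targets within the size bound of Lemma~\ref{lem:yes}. We run $A$ on them for
the number of steps that it needs for such targets, and answer its membership
queries according to $\hat q$. We accept iff $A$ halts and its output fits
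$E_\Gamma$. What we simulate is an initial segment of a run of $A$ with the
target $\hat q\in C$. Any output therefore belongs to $C\subseteq\FHW_k$, and
the final test takes polynomial time.

If $\Gamma$ is splittable, then $\hat q$ fits $E_\Gamma$ and is equivalent to
the small query $q^*\in C$, by Lemmas~\ref{lem:fits} and~\ref{lem:yes}. The
simulation is then a complete run with target $q^*$. With probability at least
$2/3$ the output has error at most $1/3$, which means that it labels both
examples correctly, and we accept.

If $\Gamma$ is not splittable, then by Lemma~\ref{lem:no} no output of
polynomial size fits $E_\Gamma$, once $n$ exceeds a constant. So we reject.
Inputs below that constant are solved directly.
\end{proof}

\begin{remark}\rm
Any $\epsilon<1/2$ and any inverse-polynomial success probability suffice for
this argument, so weak learning is ruled out as well. The proof also applies to
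Boolean CQs: quantify $x$, and use the canonical instance of $q_\Gamma$ and
$N_\Gamma$ as the two examples.
\end{remark}

\begin{remark}\rm
As in~\cite{CFJL}, our learners return a member of $C$ even when the sample is
too small for the target. For $C=\HW_k$ the proof does not need this, since the
reduction can test whether the output belongs to $C$ and reject if it does not.
For $\GHW_k$ and $\FHW_k$ we do use it.
\end{remark}

\begin{remark}\rm
The arities of the relations in $q_\Gamma$ grow with $\Gamma$, and
Theorem~\ref{thm:main} makes no claim about a fixed schema. Over a fixed
schema, bounded hypertree width coincides with bounded treewidth.
\end{remark}

\section{Efficient PAC Learnability}

\subsection{Width one}

The following lemma lets the learner make progress whenever its current
hypothesis is cyclic.

\begin{lemma}\label{lem:lift}
From an instance $J$ that is not $\alpha$-acyclic, we can compute in polynomial
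time an instance $J'$ with $\adom(J')\subseteq\adom(J)\times\{0,1\}$ such that
the first projection $\rho$ is a homomorphism to $J$, and
\begin{enumerate}
\item every homomorphism from an $\alpha$-acyclic instance to $J$ has the form
$\rho\circ h'$ for a homomorphism $h'$ to $J'$;
\item there is no $J''\subseteq J'$ that $\rho$ maps isomorphically onto $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
View $J$ as a hypergraph. Deleting a vertex from all hyperedges preserves
$\alpha$-acyclicity. By greedy deletion we can therefore find a minimal set
$W\subseteq\adom(J)$ such that the restriction of the hypergraph to $W$ is not
$\alpha$-acyclic. Call $F\subseteq W$ a \emph{face} if some fact of $J$
contains all elements of $F$. By minimality and the characterization recalled
in Section~2.1, one of two cases applies (cf.~\cite{BB}). In each, we define a
set $\Sigma_F$ of maps $F\to\{0,1\}$ for every face $F$.
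\begin{itemize}
\item $W$ is a chordless cycle of length at least four, whose edges are the
maximal faces. For one edge $F$, let $\Sigma_F$ contain the two non-constant
maps, and for the other edges, the two constant maps. For smaller faces,
$\Sigma_F$ contains all maps.
\item $|W|\geq 3$ and the faces are the proper subsets of $W$. If $|F|=|W|-1$,
let $\Sigma_F$ contain the maps that take the value $1$ exactly once. For
smaller faces, it contains those that take the value $1$ at most once.
\end{itemize}
In both cases $|\Sigma_F|\leq|W|$, and for faces $F'\subseteq F$ the
restrictions to $F'$ of the maps in $\Sigma_F$ are exactly the maps in
$\Sigma_{F'}$. Furthermore, no map $W\to\{0,1\}$ restricts to a member of
$\Sigma_F$ on every maximal face $F$. In the first case this is clear. In the
second, deleting any one element would have to leave the same number of ones,
so the map would be constant, and the number left would be $0$ or
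$|W|-1\geq 2$.

For every fact $R(a_1,\ldots,a_s)$ of $J$ and every
$\sigma\in\Sigma_{\{a_1,\ldots,a_s\}\cap W}$, extended by $0$ outside $W$, we
put the fact $R((a_1,\sigma(a_1)),\ldots,(a_s,\sigma(a_s)))$ into $J'$.

For item~1, let $h$ be the given homomorphism, and traverse a join tree from
the root. For each fact $A$, let $F_A$ be the set of elements of $W$ that occur
in $h(A)$. Choose $\sigma_A\in\Sigma_{F_A}$ so that it agrees with the map
chosen for the parent wherever both are defined. This is possible by the
restriction property. Put $h'(z)=(h(z),\sigma_A(h(z)))$ for any $A$ containing
$z$. This is well defined because these facts form a subtree.

For item~2, the second coordinates of the values of such a $J''$ would give a
map $W\to\{0,1\}$ of the kind that we have just excluded.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:acyclic})
Let $q^*$ be the target and $E$ the sample. By
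Proposition~\ref{prop:critical}, we obtain a critical positive example
$(J,\mathbf{b})$ that maps to all positive examples in $E$. As long as $J$ is
not $\alpha$-acyclic, we do the following. Compute $J'$ as in
Lemma~\ref{lem:lift}. By item~1 of that lemma, $(J',\mathbf{b}')$ is positive
for one of the at most $2^r$ tuples $\mathbf{b}'$ with
$\rho(\mathbf{b}')=\mathbf{b}$. Find such a tuple with membership queries,
shrink $(J',\mathbf{b}')$ to a critical positive example $(J'',\mathbf{b}')$,
and continue with it in place of $(J,\mathbf{b})$. Via $\rho$, the new example
still maps to all positive examples in $E$.

Since $(\rho(J''),\mathbf{b})$ is positive and $(J,\mathbf{b})$ is critical, we
have $\rho(J'')=J$. By item~2 of the lemma, $\rho$ is not injective on
$\adom(J'')$, so $|\adom(J'')|>|\adom(J)|$. A critical example has at most
$|q^*|$ values, so the loop ends after at most $|q^*|$ rounds of polynomial
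cost. We return the final example as a CQ. It is $\alpha$-acyclic, and by
Proposition~\ref{prop:critical} it fits $E$ and has size at most $|q^*|$.
\end{proof}

\subsection{Relaxing the form of the hypothesis}

Two relaxations show how far Theorem~\ref{thm:main} can be expected to extend.

\begin{proposition}\label{prop:relaxed}
Fix $k\geq 1$. Targets from $\GHW_k$ can be PAC learned with membership queries
from polynomially many examples
\begin{enumerate}
\item in polynomial time, by a hypothesis from $\HW_k$ that is returned in a
compressed form on which it can be evaluated in polynomial time;
\item in quasi-polynomial time, by an explicit hypothesis from $\HW_{3k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q$ be the CQ given by Proposition~\ref{prop:critical}, so that
$q^*\to q$. Every $q'$ with $q^*\to q'\to q$ errs only on examples on which $q$
errs. Let $d$ be the number of examples, which we may require to be at least
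$|q^*|$. Then $q^*$ has a decomposition with guards of size at most $k$ and at
most $d$ nodes, which we root at a bag containing the free variable.

For item~1, Lemma~\ref{lem:unravel} gives $q^*\to q^{k,d}\to q$, and we return
the pair $(q,d)$ as a description of $q^{k,d}$.

For item~2, a decomposition with $d$ nodes and guards of size at most $k$ can
be turned into one of depth $O(\log d)$ with guards of size at most
$3k$~\cite{GYM}. Changing the root at most doubles the depth. We can thus
return $q^{3k,d'}$ for some $d'=O(\log d)$, which has size $|q|^{O(\log d)}$.
\end{proof}

In particular, $\HW_k$ is efficiently PAC \emph{predictable} with membership
queries, although for $k\geq 2$ it is not efficiently PAC learnable with them.
This is the reverse of the situation that~\cite[Remark~6.3]{CFJL} describes for
the class of all CQs.

\section{Conclusion}

Unless $\text{RP}=\text{NP}$, a polynomial-time learner with membership queries
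can preserve hypertree width $k$ exactly when $k=1$, and the same is true for
generalized and fractional hypertree width. For larger $k$, the learner can
find an accurate query, and it can even find a compressed query of hypertree
width $k$ if the target has that width. What it cannot do is select a
polynomial-size query of width $k$ that is as good.

One question left open is the price of a small increase in width. By
Proposition~\ref{prop:relaxed}, learning $\HW_k$ by $\HW_{3k}$ is not NP-hard
unless NP has randomized quasi-polynomial-time algorithms. Can it be done in
polynomial time, with width $3k$ or with any width that depends only on $k$? A
second question is whether Theorem~\ref{thm:acyclic} carries over to $\beta$-
and $\gamma$-acyclic CQs when the arity of the relations is unbounded.

\begin{thebibliography}{99}

\bibitem{GYM} F.~Afrati, M.~Joglekar, C.~R\'e, S.~Salihoglu, and J.~D. Ullman.
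GYM: A multiround distributed join algorithm. In \emph{ICDT}, 2017.

\bibitem{BBDK} P.~Barcel\'o, A.~Baumgartner, V.~Dalmau, and B.~Kimelfeld.
Regularizing conjunctive features for classification. In \emph{PODS}, 2019.

\bibitem{BR} P.~Barcel\'o and M.~Romero. The complexity of reverse engineering
problems for conjunctive queries. In \emph{ICDT}, 2017.

\bibitem{BFMY} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis. On the
desirability of acyclic database schemes. \emph{J. ACM}, 30(3), 1983.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor. \emph{Inf. Process. Lett.}, 24(6), 1987.

\bibitem{BB} J.~Brault-Baron. Hypergraph acyclicity revisited. \emph{ACM
Comput. Surv.}, 49(3), 2016.

\bibitem{CD} B.~ten Cate and V.~Dalmau. Conjunctive queries: Unique
characterizations and exact learnability. \emph{ACM Trans. Database Syst.},
47(4), 2022.

\bibitem{CDK} B.~ten Cate, V.~Dalmau, and P.~G. Kolaitis. Learning schema
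mappings. \emph{ACM Trans. Database Syst.}, 38(4), 2013.

\bibitem{CFJL} B.~ten Cate, M.~Funk, J.~C. Jung, and C.~Lutz. On the
non-efficient PAC learnability of conjunctive queries. \emph{Inf. Process.
Lett.}, 183, 2024. arXiv:2208.10255.

\bibitem{ChenDalmau} H.~Chen and V.~Dalmau. Beyond hypertree width:
Decomposition methods without decompositions. In \emph{CP}, 2005.

\bibitem{Feldman} V.~Feldman. Hardness of approximate two-level logic
minimization and PAC learning with membership queries. \emph{J. Comput. Syst.
Sci.}, 75(1), 2009.

\bibitem{FGP} W.~Fischl, G.~Gottlob, and R.~Pichler. General and fractional
hypertree decompositions: Hard and easy cases. In \emph{PODS}, 2018.
arXiv:1611.01090.

\bibitem{FJL} M.~Funk, J.~C. Jung, and C.~Lutz. Actively learning concepts and
conjunctive queries under $\mathcal{EL}^r$-ontologies. In \emph{IJCAI}, 2021.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and
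Intractability}. Freeman, 1979. Problem SP4.

\bibitem{GLS} G.~Gottlob, N.~Leone, and F.~Scarcello. Hypertree decompositions
and tractable queries. \emph{J. Comput. Syst. Sci.}, 64(3), 2002.

\bibitem{GMS} G.~Gottlob, Z.~Mikl\'os, and T.~Schwentick. Generalized hypertree
decompositions: NP-hardness and tractable variants. \emph{J. ACM}, 56(6), 2009.

\bibitem{GroheMarx} M.~Grohe and D.~Marx. Constraint solving via fractional
edge covers. \emph{ACM Trans. Algorithms}, 11(1), 2014.

\bibitem{KST} C.~Koch, C.~Strassle, and L.-Y. Tan. Properly learning decision
trees with queries is NP-hard. In \emph{FOCS}, 2023.

\bibitem{Marx} D.~Marx. Approximating fractional hypertree width. \emph{ACM
Trans. Algorithms}, 6(2), 2010.

\bibitem{PV} L.~Pitt and L.~G. Valiant. Computational limitations on learning
from examples. \emph{J. ACM}, 35(4), 1988.

\end{thebibliography}
\end{document}
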